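# ELFVING'S THEOREM FOR HETEROSCEDASTIC REGRESSION WITH UNKNOWN PARAMETERS

Claude

*Autonomous unpublished manuscript*

In a heteroscedastic regression model the Elfving set depends on the parameter which the experiment is meant to estimate. We determine the accuracy that a sequential design with $N$ observations can guarantee without knowing this parameter. The responses come from a fixed smooth exponential family indexed by bounded linear predictors, such as the mean and the log-variance. The parameter ranges over a compact convex subset of $\mathbb R^p$, and accuracy is the length of an equal-tailed confidence interval of fixed width for a linear combination. If $p/N\to0$, the minimax length is asymptotically given by a boundary point of a single convex set, uniformly over all design spaces. This set is the intersection of the local Elfving sets, each enlarged to allow for bias. The locally optimal variance itself can be out of reach as long as $N=o(p^2)$. We also remove the restriction on the dimension. For families with a nonconcave standard error, which include log-linear variance, logistic and log-linear Poisson models, the characterization holds for all convex models generated by a bounded symmetric convex class of functions if and only if the class does not contain arbitrarily long staircases.

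*AMS subject classifications.* 62K05, 62L05, 62C20.

*Key words and phrases.* $c$-optimal design, Elfving's theorem, heteroscedastic regression, sequential design, modulus of continuity, online learning.

**1. Introduction.** Elfving (1952) showed that the smallest variance with which a linear combination $c^T\theta$ can be estimated is found by intersecting the ray through $c$ with the boundary of a convex set. Dette and Holland-Letz (2009) extended this result to information matrices of higher rank, which arise when the variance carries information about $\theta$ [see Atkinson and Cook (1995), and Sagnol (2011) for multiresponse experiments]. Their Elfving set $\mathcal R(\theta)$ is a convex hull of ellipsoids. If $c/\rho(\theta)$ lies on its boundary, then $\rho^2(\theta)/N$ is the asymptotic variance under the locally $c$-optimal design.

This set depends on $\theta$. The usual justification of locally optimal designs [Chernoff (1953)] is that one can estimate $\theta$ as the experiment proceeds and converge to the optimal design [see Wu (1985), Chaudhuri and Mykland (1993), Freise, Gaffke and Schwabe (2021), and Li and Simchi-Levi (2026) for treatment allocation]. With many parameters this is expensive, because the information must be estimated on the whole design space. In logistic regression, Jun et al. (2021) use an initial sample of order $p^2$, apart from logarithms, to recover it within a constant factor. We show below that with $N=o(p^2)$ observations the locally optimal variance may be unattainable by any method.

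A second line of work avoids localization. For Gaussian observations with known covariance, the minimax risk for a linear functional on a convex set is governed by a modulus of continuity [Donoho (1994)]. Juditsky and Nemirovski (2009) obtained results within a constant factor for certain other families in particular parametrizations. Designs which allow for bias were studied by Spruill (1984) and Mutný and Krause (2022). These results do not cover the sequential choice of a design when the information depends on $\theta$ through an arbitrary link.

The present paper solves this problem, with the exact asymptotic constant, for convex models with bounded linear predictors. In the simplest form of the result, $p/N\to0$ and the parameter set $\Theta$ contains a ball of fixed radius in the supremum norm of the predictors. The shortest confidence interval which a sequential design can guarantee then has half-length

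$$
\{1+o(1)\}\frac{z\rho_*}{\sqrt N},\qquad\text{where}\quad \frac c{\rho_*}\in\partial\bigcap_{\theta\in\Theta}\mathcal R(\theta) \tag{1.1}
$$

and $z$ is the normal quantile. Thus Elfving's construction remains valid if the local sets are replaced by their intersection. The order $p$ of the required sample size cannot be reduced in general. Our procedure does not need a consistent estimate of $\theta$ or of the optimal design. It needs only a guess which predicts well at the support points of its own design.

The condition $p/N\to0$ is a special case of a martingale law of large numbers for the Elfving set. For every family with a nonconcave standard error we prove that this law is also necessary, if the characterization is to hold for all convex models generated by a given class of functions. The only obstruction is then the class of monotone step functions. Nonconvex parameter sets, unbounded predictors and nonlinear functionals are not treated.

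Section 2 introduces the model. Section 3 contains the geometric characterization and a procedure which attains the bound. Section 4 gives the converse, and Section 5 discusses the sample sizes $p$ and $p^2$ in examples.

**2. Sequential designs for heteroscedastic regression models.** Let $H\subset\mathbb R^k$ be compact and convex with nonempty interior. Throughout, we fix a family of distributions $P_\eta$, $\eta\in H$, on a Euclidean space, with densities

$$
\exp\{\vartheta(\eta)^TS(y)-A(\vartheta(\eta))\}.
$$

The exponential family is minimal, and $\vartheta$ is a smooth injective immersion of a neighborhood of $H$ into the interior of the natural parameter space. The Fisher information $J(\eta)$ is therefore smooth and positive definite. We write $|v|_\eta=\{v^TJ(\eta)v\}^{1/2}$.

The leading example is the normal family with $\eta=(\mu,\log\sigma^2)$. Other smooth links are allowed, as are curved families in which the variance is a function of the mean.

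A *model* consists of a compact metric design space $\mathcal X$, a continuous map $F:\mathcal X\to\mathbb R^{p\times k}$, a compact convex set $\Theta\subset\mathbb R^p$, and a vector $c$ such that $c^T\theta$ is not constant on $\Theta$. An observation at $x$ has distribution $P_{\eta(x,\theta)}$, where

$$
\eta(x,\theta)=F(x)^T\theta\in H\qquad(x\in\mathcal X,\ \theta\in\Theta).
$$

All ingredients of the model, including $p$, may vary arbitrarily with $N$. Constants denoted by $C$ depend on the family and on quantities declared fixed, but not on $N$ or on the model.

The information at $x$ is $F(x)J(\eta(x,\theta))F(x)^T$. The Elfving set of Dette and Holland-Letz (2009) and its support function are

$$
\mathcal R(\theta)=\operatorname{conv}\{F(x)J^{1/2}(\eta(x,\theta))e\mid x\in\mathcal X,\ |e|=1\},\qquad
\|h\|_\theta=\max_{x\in\mathcal X}|F(x)^Th|_{\eta(x,\theta)},
$$

so that $\rho(\theta)=\sup\{c^Th\mid\|h\|_\theta\le1\}$. We define $\mathcal R_0$ and $\|h\|_0$ in the same way, with the identity matrix in place of $J$. Since $J$ is Lipschitz and uniformly positive definite on $H$, there is a constant $K$, depending only on the family, such that

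$$
C^{-1}\|h\|_0\le\|h\|_\theta\le C\|h\|_0,\qquad
\|h\|_\theta\le(1+K\|\theta-m\|_0)\|h\|_m \tag{2.1}
$$

for all $\theta,m\in\Theta$.

A *procedure* chooses $x_1,\dots,x_N$ successively, using earlier responses and independent randomization, and reports an estimate $\hat\psi$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. The *minimax half-length* $L_N$ is the infimum of all $L$ for which some procedure satisfies

$$
P_\theta(\hat\psi>c^T\theta+L)\le\alpha,\qquad P_\theta(\hat\psi<c^T\theta-L)\le\alpha \tag{2.2}
$$

for all $\theta\in\Theta$. We write $L_N^{(\nu)}$ for the corresponding infimum over procedures with at most $\nu$ stages, where all points of a stage are chosen before any of its responses is seen.

The bound to be compared with $L_N$ is $\Delta_N=\Delta(z/\sqrt N)$, where

$$
\Delta(\varepsilon)=\max\{c^Th\mid\theta\pm h\in\Theta,\ \|h\|_\theta\le\varepsilon\}>0 .
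$$

Rescaling $h$ shows that

$$
\Delta(\varepsilon)\le\Delta(\lambda\varepsilon)\le\lambda\Delta(\varepsilon)\qquad(\lambda\ge1). \tag{2.3}
$$

For the geometric meaning of this quantity, let $\mathcal B(\theta)=\{v\mid v^Th\le1\text{ whenever }\theta\pm h\in\Theta\}$ and define the *global Elfving set*

$$
\mathcal G(\varepsilon)=\bigcap_{\theta\in\Theta}\overline{\operatorname{conv}}\{\varepsilon^{-1}\mathcal R(\theta)\cup\mathcal B(\theta)\}. \tag{2.4}
$$

By the bipolar theorem, the set with index $\theta$ is the polar of $\{h\mid\theta\pm h\in\Theta,\ \|h\|_\theta\le\varepsilon\}$. Hence the ray through $c$ meets $\partial\mathcal G(\varepsilon)$ at $c/\Delta(\varepsilon)$.

Finally, let $\omega_1,\omega_2,\dots$ be independent symmetric random signs and put

$$
r_n=\sup\mathrm E\max_{\theta\in\Theta}\frac1n\sum_{t=1}^n\omega_tg_t^T\theta, \tag{2.5}
$$

where the supremum is over all $g_t=g_t(\omega_1,\dots,\omega_{t-1})\in\mathcal R_0$. This is a sequential Rademacher complexity in the sense of Rakhlin, Sridharan and Tewari (2015). Let $r_n^0\le r_n$ be the supremum over nonrandom $g_t$. Both $nr_n$ and $nr_n^0$ are nondecreasing, since $0\in\mathcal R_0$. Moreover,

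$$
r_n\le C\sqrt{p/n},\qquad\text{and}\qquad r_n\le C\sqrt{\log(2V)/n}\quad\text{if }\Theta\text{ is a polytope with }V\text{ vertices}. \tag{2.6}
$$

Indeed, John's theorem gives a Euclidean norm $|\cdot|_*$ on the span of $\mathcal R_0$ such that $|g|_*\le1$ on $\mathcal R_0$ and $|g^T\theta|\le\sqrt p\,|g|_*\|\theta\|_0$. The first bound follows from $\mathrm E|\sum\omega_tg_t|_*^2\le n$. The second is the maximal inequality for $V$ martingales with bounded increments.

**3. Elfving's theorem with unknown parameters.** The classical representation has the form $c=sa$ with $a\in\mathcal R(m)$, where $m$ is a guess of the parameter. The following result gives a version which permits bias and is valid on the whole of $\Theta$. The balance between bias and standard error is that of Donoho (1994). The additional feature is that a wrong guess costs only a *linear* term, which the procedure will be able to control on average.

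THEOREM 3.1. *For $\varepsilon>0$, the number $\Delta(\varepsilon)$ is the smallest $\Delta$ with the following property. For every $m\in\Theta$ there exist $s\in[0,\Delta/\varepsilon]$, $a\in\mathcal R(m)$, $g\in\mathcal R_0$ and $\beta\in\mathbb R$ such that*

$$
|c^T\theta-\beta-sa^T\theta|+s\varepsilon\le\Delta\{1+Kg^T(\theta-m)\}\qquad\text{for all }\theta\in\Theta. \tag{3.1}
$$

PROOF. Suppose that $\Delta$ has this property, and let $m\pm h\in\Theta$ and $\|h\|_m\le\varepsilon$. Adding (3.1) at $m+h$ and at $m-h$ gives $c^Th-sa^Th+s\varepsilon\le\Delta$. Since $a^Th\le\varepsilon$, we obtain $\Delta(\varepsilon)\le\Delta$.

Conversely, put $\Delta=\Delta(\varepsilon)$, fix $m$, and let $\mathcal D=\{(\theta,h)\mid\theta\pm h\in\Theta\}$. This set is compact and convex. By (2.1) and (2.3),

$$
c^Th-K\Delta\|\theta-m\|_0\le\Delta\qquad\text{if }(\theta,h)\in\mathcal D\text{ and }\|h\|_m\le\varepsilon .
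$$

The left-hand side is concave, and the convex constraint $\|h\|_m\le\varepsilon$ holds strictly at $(m,0)$. Hence there is a Lagrange multiplier $s\ge0$ with

$$
c^Th-s\|h\|_m-K\Delta\|\theta-m\|_0\le\Delta-s\varepsilon\qquad\text{on }\mathcal D.
$$

Evaluation at $(m,0)$ gives $s\varepsilon\le\Delta$. The left-hand side is the minimum of $(c-sa)^Th-K\Delta g^T(\theta-m)$ over $(a,g)\in\mathcal R(m)\times\mathcal R_0$. By the minimax theorem, one pair $(a,g)$ satisfies the inequality on all of $\mathcal D$. With $d=c-sa$ and $q(\theta)=\Delta-s\varepsilon+K\Delta g^T(\theta-m)$, this means that

$$
d^T(\theta^+-\theta^-)\le q(\theta^+)+q(\theta^-)\qquad(\theta^+,\theta^-\in\Theta). \tag{3.2}
$$

For $\beta=\max_\theta\{d^T\theta-q(\theta)\}$ it follows that $|d^T\theta-\beta|\le q(\theta)$, which is (3.1). □

We need three auxiliary results. The first is a standard consequence of local asymptotic normality [compare Armstrong (2022)], stated so that it is uniform in the model.

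LEMMA 3.2. *Fix $y>0$. For each $N$ consider a procedure and two predictors $\eta^\pm:\mathcal X\to H$ with $\sup_x|\eta^+(x)-\eta^-(x)|=O(N^{-1/2})$. Put $v(x)=|\eta^+(x)-\eta^-(x)|^2_{\eta^-(x)}$. If $\sum_{t\le N}v(x_t)\le4y^2+o_P(1)$ under $\eta^-$, then the two error probabilities of any test between $\eta^-$ and $\eta^+$ add up to at least $2\Phi(-y)-o(1)$.*

PROOF. Let $\ell_t$ be the log-likelihood ratio of the $t$th response. For fixed real $u$, Taylor expansion of the analytic function $A$ gives, under $\eta^-$,

$$
\mathrm E[e^{iu\ell_t}\mid\text{past},x_t]=\exp\{-(u^2+iu)v(x_t)/2+O(N^{-3/2})\}.
$$

Put $V=\max\{4y^2,\sum v(x_t)\}$. Give the statistician one further normal observation with variance $1$, whose mean is $0$ under $\eta^-$ and $\{V-\sum v(x_t)\}^{1/2}$ under $\eta^+$. Let $\Lambda$ be the total log-likelihood ratio. Since $V$ is bounded, successive conditioning gives $\mathrm E\exp\{iu\Lambda+(u^2+iu)V/2\}\to1$. Since $V\to4y^2$ in probability, $\Lambda$ converges in law to $\mathcal N(-2y^2,4y^2)$. The sum of the errors is at least $\mathrm E\min(1,e^\Lambda)\to2\Phi(-y)$. □

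The second lemma uses the randomized removal of bias of Blanchet and Glynn (2015).

LEMMA 3.3. *For each integer $b\ge1$ there is a randomized statistic $T$, computed from $b+b'$ independent observations from $P_\eta$, such that $b'\ge0$ is drawn in advance, $\mathrm Eb'\le C\sqrt b$ and, uniformly in $\eta\in H$,*

$$
\mathrm ET=\eta,\qquad b\operatorname{Cov}T=J^{-1}(\eta)+O(b^{-1/6}),\qquad\mathrm E|T-\eta|^3\le Cb^{-3/2}.
$$

*The bounded statistic $\tilde T=T\,1\{|T|\le1+\max_H|\eta|\}$ satisfies $|\mathrm E\tilde T-\eta|\le Cb^{-3/2}$.*

PROOF. Let $\tau(\eta)=\mathrm E_\eta S$, and let a dot denote the Jacobian. The map $\tau$ is injective and $\dot\vartheta^T\dot\tau=J$. Therefore $(\eta,v)\mapsto\tau(\eta)+v$, where $\dot\vartheta(\eta)^Tv=0$, is a diffeomorphism near $H\times\{0\}$. Multiply the first component of its inverse by a cut-off function. This gives a smooth, compactly supported function $\varphi$ with

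$$
\varphi(\tau(\eta))=\eta,\qquad\dot\varphi(\tau(\eta))=J^{-1}(\eta)\dot\vartheta(\eta)^T\qquad(\eta\in H).
$$

Let $\bar S$ be the mean of $S$ over $b$ observations. For $j\ge0$ let $S_j'$ and $S_j''$ be means over $2^jb$ new observations each, and put

$$
V_j=\varphi\Big(\frac{S_j'+S_j''}2\Big)-\frac{\varphi(S_j')+\varphi(S_j'')}2,\qquad
T=\varphi(\bar S)+\sum_{j\ge0}\frac{I_jV_j}{\pi_j}.
$$

Here the $I_j$ are independent Bernoulli variables with means $\pi_j=b^{-1/2}2^{-5j/4}$. The observations for $V_j$ are taken only if $I_j=1$, so that $\mathrm Eb'=\sum\pi_j2^{j+1}b\le C\sqrt b$.

Since $|V_j|\le C|S_j'-S_j''|^2$, the $j$th term of the series has $L^3$ norm at most $C\pi_j^{-2/3}(2^jb)^{-1}=Cb^{-2/3}2^{-j/6}$. The expectations telescope, and the law of large numbers gives $\mathrm ET=\eta$. Moreover,

$$
T-\eta=J^{-1}\dot\vartheta^T(\bar S-\tau)+O_{L^3}(b^{-2/3}),
$$

which gives the other two moments. The last assertion follows from $|T-\tilde T|\le C|T-\eta|^3$. □

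The third lemma is known from online linear optimization [see Rakhlin, Shamir and Sridharan (2012)]. We include a short proof.

LEMMA 3.4. *For each $n$ there is a measurable rule $m_t=m_t(g_1,\dots,g_{t-1})\in\Theta$ such that $\sum_{t=1}^ng_t^T(\theta-m_t)\le2nr_n$ for all $g_1,\dots,g_n\in\mathcal R_0$ and all $\theta\in\Theta$.*

PROOF. Define the convex functions

$$
U_0(v)=\max_{\theta\in\Theta}v^T\theta,\qquad U_{j+1}(v)=\max_{g\in\mathcal R_0}\tfrac12\{U_j(v+2g)+U_j(v-2g)\}.
$$

Then $U_n(0)=2nr_n$. Since $U_j(v+u)-U_j(v)\le U_0(u)$, every subgradient $m$ of $U_j$ at $v$ belongs to $\Theta$. The function $D(g)=U_j(v+g)-U_j(v)-g^Tm$ is convex and nonnegative, and $D(0)=0$. For $g\in\mathcal R_0$ it follows that

$$
D(g)\le\tfrac12\{D(2g)+D(-2g)\}\le U_{j+1}(v)-U_j(v),
$$

that is, $U_j(v+g)-g^Tm\le U_{j+1}(v)$. Let $m_t$ be the subgradient of least norm of $U_{n-t}$ at $g_1+\dots+g_{t-1}$, and sum over $t$. □

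We can now prove the main result.

THEOREM 3.5. *Every sequence of models satisfies $\liminf L_N/\Delta_N\ge1$. If $r_N\to0$, and in particular if $p/N\to0$, then*

$$
L_N/\Delta_N\longrightarrow1 .
$$

*Here $c/\Delta_N$ is the boundary point of the global Elfving set $\mathcal G(z/\sqrt N)$ in the direction of $c$.*

PROOF. *Lower bound.* Fix $0<y<z$ and let $(\theta,h)$ attain $\Delta(y/\sqrt N)\ge(y/z)\Delta_N$. If (2.2) holds with $L<c^Th$, then the event $\hat\psi>c^T\theta$ defines a test between $\theta-h$ and $\theta+h$ with both errors at most $\alpha$. By (2.1), these alternatives have $v(x)\le4y^2\{1+o(1)\}/N$. Since $\Phi(-y)>\alpha$, Lemma 3.2 excludes such a test for large $N$. Now let $y\uparrow z$.

*The procedure.* Fix $\kappa\in(0,1)$ and put $\varepsilon=(1+\kappa)z/\sqrt N$ and $\Delta=\Delta(\varepsilon)\le(1+\kappa)\Delta_N$. Choose integers $b$ and $n$ with

$$
b\to\infty,\qquad b^3(r_N+N^{-1/2})\to0,\qquad n=\lfloor N/(b+b^{3/4})\rfloor. \tag{3.3}
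$$

There are $n$ rounds, and $\mathrm E_t$ denotes expectation given the rounds before $t$. Round $t$ starts with a guess $m_t\in\Theta$ and consists of four steps.

1. Take $(s_t,a_t,g_t,\beta_t)$ from Theorem 3.1 for $m=m_t$. Write $a_t$ as a convex combination of at most $p+1$ generating points of $\mathcal R(m_t)$, and draw $(x_t,e_t)$ according to the weights. Then $u_t=J^{1/2}(\eta(x_t,m_t))e_t$ satisfies $\mathrm E_t[F(x_t)u_t]=a_t$.

2. Observe the statistic $T_t$ of Lemma 3.3 at $x_t$.

3. Put $\bar s_t=\max(s_t,\kappa\Delta/\varepsilon)$ and $\lambda_t=\Delta/(\varepsilon\bar s_t)\in[1,1/\kappa]$. With an independent standard normal variable $G_t$, compute
$$
Z_t=\beta_t+s_t\big[a_t^Tm_t+u_t^T\{T_t-\eta(x_t,m_t)\}\big]+\{(\bar s_t^2-s_t^2)/b\}^{1/2}G_t .
$$

4. The vector $\lambda_tg_t+b^2F(x_t)\{\tilde T_t-\eta(x_t,m_t)\}$ belongs to $Cb^2\mathcal R_0$. Divide it by $Cb^2$ and pass it to the rule of Lemma 3.4, which supplies the next guess.

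The estimate is $\hat\psi=\sum\lambda_tZ_t/\sum\lambda_t$.

The admissible choices in step 1 form a correspondence with compact graph, so they can be made measurably in $m_t$. By Markov's inequality, the rounds need more than $N$ observations with probability $O(b^{-1/4})$. This event is known in advance, and on it we report $0$. It therefore suffices to study the uninterrupted procedure along an arbitrary sequence $\theta=\theta_N\in\Theta$.

*The guesses.* Put

$$
q_t=g_t^T(\theta-m_t),\qquad d_t=\eta(x_t,\theta)-\eta(x_t,m_t),\qquad D_t=\mathrm E_t|d_t|^2 .
$$

These quantities are bounded. Lemma 3.4 and $nr_n\le Nr_N$ give

$$
\frac1n\sum_{t=1}^n\big[\lambda_tq_t+b^2\{\tilde T_t-\eta(x_t,m_t)\}^Td_t\big]\le Cb^3r_N .
$$

By Lemma 3.3,

$$
\mathrm E_t\big[\{\tilde T_t-\eta(x_t,m_t)\}^Td_t\big]\ge D_t-Cb^{-3/2}D_t^{1/2}\ge D_t/2-Cb^{-3}.
$$

The variables under this expectation are bounded, so their average differs from the average of their conditional expectations by $O_P(n^{-1/2})$. In view of (3.3), we obtain $n^{-1}\sum(\lambda_tq_t+b^2D_t/2)\le o_P(1)$. Since $D_t\ge0$ and $|\lambda_tq_t|\le C$, it follows that

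$$
\frac1n\sum_{t=1}^n\lambda_tq_t\le o_P(1),\qquad\frac1n\sum_{t=1}^nD_t=O_P(b^{-2}). \tag{3.4}
$$

*The noise.* Since $T_t$ is unbiased, $\mathrm E_tZ_t=\beta_t+s_ta_t^T\theta$. We have $u_t^TJ^{-1}(\eta(x_t,m_t))u_t=1$. Conditioning on $(x_t,e_t)$ and using Lemma 3.3 therefore gives

$$
b\operatorname{Var}_t\big[u_t^T\{T_t-\eta(x_t,m_t)\}\big]=1+O(b^{-1/6}+D_t^{1/2}+bD_t). \tag{3.5}
$$

Let $W_t=\sqrt b\,(Z_t-\mathrm E_tZ_t)/\bar s_t$. Its conditional variance is a convex combination of (3.5) and $1$. By (3.4), $n^{-1}\sum\mathrm E_tW_t^2\to1$ in probability. Also $\mathrm E_t|W_t|^3\le Cb^{3/2}=o(\sqrt n)$. The martingale central limit theorem [Hall and Heyde (1980), Chapter 3] shows that $n^{-1/2}\sum W_t$ converges in law to $\mathcal N(0,1)$.

*The error.* From (3.1) and $\bar s_t\varepsilon\le s_t\varepsilon+\kappa\Delta$ we get

$$
|\mathrm E_tZ_t-c^T\theta|\le(1+\kappa)\Delta+K\Delta q_t-\bar s_t\varepsilon .
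$$

Consequently, for either sign,

$$
\frac{\lambda_t}\Delta\big\{\pm(Z_t-c^T\theta)-(1+\kappa)\Delta\big\}\le\pm\frac{W_t}{\varepsilon\sqrt b}+K\lambda_tq_t-1 .
$$

Summing over $t$ and using (3.4), we see that the event $\pm(\hat\psi-c^T\theta)>(1+\kappa)\Delta$ implies

$$
\pm\frac1{\sqrt n}\sum_{t=1}^nW_t>\varepsilon\sqrt{nb}\,\Big(1-\frac Kn\sum_{t=1}^n\lambda_tq_t\Big)\ge(1+\kappa)z-o_P(1).
$$

The upper limit of its probability is at most $\Phi(-(1+\kappa)z)<\alpha$. As the sequence $\theta_N$ was arbitrary, $L_N\le(1+\kappa)^2\Delta_N$ for large $N$. Now let $\kappa\downarrow0$. □

When the parameter set is not thin in any direction, the sets $\mathcal B(\theta)$ can be dropped from (2.4).

COROLLARY 3.6. *Assume that $r_N\to0$ and that $\Theta$ contains a ball $\{\theta\mid\|\theta-\theta_0\|_0\le\delta\}$ of fixed radius $\delta>0$. Then $L_N$ is given by (1.1), with $\rho_*=\max_{\theta\in\Theta}\rho(\theta)$.*

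PROOF. Clearly $\Delta(\varepsilon)\le\varepsilon\rho_*$. For $\theta\in\Theta$ and small $\varepsilon$, put $\theta'=(1-\lambda)\theta+\lambda\theta_0$ with $\lambda=C\varepsilon/\delta$. By convexity and (2.1), $\theta'\pm h\in\Theta$ whenever $\|h\|_{\theta'}\le\varepsilon$. Hence $\Delta(\varepsilon)\ge\varepsilon\rho(\theta')\ge\varepsilon\rho(\theta)/(1+C\lambda)$. The assertion follows from Theorem 3.5, because the gauge of an intersection is the supremum of the gauges. □

REMARK 3.7. Online regression was used to reduce the variance of augmented estimators, for a given sampling policy, by Lee and Ma (2024). Weights inversely proportional to a predicted standard deviation appear in Luedtke and van der Laan (2016). Here the guess also determines the design, and the term $\lambda_tg_t$ in step 4 controls the bias caused by solving the design problem at the wrong parameter. Only the inequality of Lemma 3.4 is needed from the updating rule. For $p/N\to0$ one may therefore use projected gradient steps in the Euclidean structure given by John's theorem [Zinkevich (2003)].

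**4. A necessary and sufficient condition.** Let $\mathcal F$ be a uniformly bounded, symmetric and convex class of real functions on a set $\mathcal Z$. A model is *generated by* $\mathcal F$ if $\mathcal X$ is a finite subset of $\mathcal Z$ and, for some $\eta_0\in H$, all components of all functions $\eta(\cdot,\theta)-\eta_0$ are restrictions of members of $\mathcal F$.

We say that $\mathcal F$ *contains staircases* if there is a $\delta>0$ such that, for every $n$ and every $\gamma>0$, there exist $x_1,\dots,x_n\in\mathcal Z$ and $f_1,\dots,f_n\in\mathcal F$ with

$$
|f_i(x_j)-\delta\,1\{j\ge i\}|\le\gamma\qquad(1\le i,j\le n). \tag{4.1}
$$

Put $r_n(\mathcal F)=\sup\mathrm E\sup_{f\in\mathcal F}n^{-1}\sum\omega_tf(x_t)$, where the outer supremum is over all $x_t=x_t(\omega_1,\dots,\omega_{t-1})\in\mathcal Z$.

We call the response family *concave* if the standard error

$$
\operatorname{se}(\eta,u)=\{u^TJ^{-1}(\eta)u\}^{1/2}
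$$

is concave in $\eta\in H$ for every $u\in\mathbb R^k$. The normal family with $\eta=(\mu,\log\sigma^2)$ is not concave, since $u=(1,0)^T$ gives $e^{\eta_2/2}$. Neither are the logistic and log-linear Poisson families, whose standard errors are $2\cosh(\eta/2)$ and $e^{-\eta/2}$.

THEOREM 4.1. *If the response family is not concave, the following statements are equivalent.*

(i) *$L_N/\Delta_N\to1$ for every sequence of models generated by $\mathcal F$.*

(ii) *$\mathcal F$ does not contain staircases.*

(iii) *$r_n(\mathcal F)\to0$.*

PROOF. (iii) ⇒ (i). The expectation in (2.5) is convex in each value of each $g_t$, so we may take $g_t=F(x_t)e_t$ with $|e_t|=1$. Bound the maximum by the sum of the maxima for the $k$ components. By convexity again, each component of $e_t$ may be replaced by a predictable sign, which can be absorbed into $\omega_t$. The offset $\eta_0$ contributes mean zero. Hence $r_N\le kr_N(\mathcal F)$, and Theorem 3.5 applies.

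(ii) ⇒ (iii). We use the passage from trees to orders of Hodges (1981); see also Alon et al. (2019) and, for real functions, Daskalakis and Golowich (2022). Suppose that (iii) fails. By Rakhlin, Sridharan and Tewari (2015), the sequential fat-shattering dimension of $\mathcal F$ is then infinite at some scale. This means that, for some $\delta>0$, there are complete binary trees of arbitrary depth with node labels $(x,s)\in\mathcal Z\times\mathbb R$ and the following property. Each path has a function $f\in\mathcal F$ with $f(x)\ge s+2\delta$ at its right turns and $f(x)\le s-2\delta$ at its left turns.

If the nodes of a tree of depth $d$ are given $q$ colors, there is a monochromatic complete subtree of depth $\lfloor d/q\rfloor$. Here the two children of a node may be any descendants in its left and right branches. This is the Ramsey lemma for trees [see Alon et al. (2019)]. The labels $s$ are bounded. Coloring them by intervals of length $\delta$, we may therefore assume that all nodes have the same $s$, with margin $\delta$ instead of $2\delta$.

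Let $f_1$ be the function of any path. Pass to a subtree of half the depth on which $f_1\ge s$ everywhere or $f_1<s$ everywhere, and call its root $x_1$. Continue in its left branch in the first case and in its right branch in the second, retaining only the functions of paths through this branch. Repetition produces arbitrarily long sequences with

$$
|f_i(x_j)-f_j(x_i)|\ge\delta\qquad(i<j).
$$

By Ramsey's theorem there are a subsequence of length $2n+1$ and numbers $a,a'$ with $|a-a'|\ge\delta$ such that $f_i(x_j)$ is within $\gamma$ of $a$ for $i<j$ and within $\gamma$ of $a'$ for $i>j$. The functions $\delta(f_{2i-1}-f_{2n+1})/\{2(a-a')\}$ belong to $\mathcal F$. At the points $x_2,x_4,\dots,x_{2n}$ they satisfy (4.1) with $\delta/2$ in place of $\delta$.

(i) ⇒ (ii). Suppose that (4.1) holds. We construct models in which every parameter has an unusually informative design point that cannot be found.

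Since the family is not concave, there are a vector $u$ and interior points $\eta_0,\eta_1$ of $H$, with $|\eta_1-\eta_0|\le\delta/4$, such that $\operatorname{se}(\cdot,u)$ at their midpoint is smaller than the average of its values at $\eta_0$ and $\eta_1$. Put $h_i=J^{-1}(\eta_i)u/\operatorname{se}(\eta_i,u)$ for $i=0,1$, and define $\eta_w$ and $h_w$ for $0\le w\le1$ by linear interpolation. Then

$$
|h_0|_{\eta_0}=|h_1|_{\eta_1}=1,\qquad|h_{1/2}|_{\eta_{1/2}}\ge\frac{u^Th_{1/2}}{\operatorname{se}(\eta_{1/2},u)}>1 .
$$

Fix $\zeta>0$ and an integer $q\ge2$ such that $|h_w|_{\eta_w}\ge1+3\zeta$ for $|w-1/2|\le1/q$. Put $y=z/(1+\zeta)$ and $\varepsilon'=y/\sqrt N$. For a number of stages $\nu$, let $M=(N+1)^{\nu+1}$ and

$$
\mathcal X=\{1,\dots,M\}\times\{0,\dots,q\}\times\{-1,1\}.
$$

We call $j$ the block of $x=(j,i,e)$. For $1\le l\le M$ let $w_l(x)$ be $0$, $i/q$ or $1$ according as $j<l$, $j=l$ or $j>l$, and define

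$$
\eta^{l,\pm}(x)=\eta_{w_l(x)}\pm e\,\varepsilon'h_{w_l(x)} . \tag{4.2}
$$

Order $\mathcal X$ lexicographically by $(e,j,i)$. For each component of $\eta^{l,\pm}-\eta_0$, the absolute initial value and the total variation add up to at most $3\delta/4+O(\varepsilon')\le\delta$. The component is therefore an absolutely convex combination of the steps in (4.1). Hence we can identify $\mathcal X$ with a subset of $\mathcal Z$ and change the functions (4.2) by $O(N^{-2})$ so that these components come from $\mathcal F$. For large $N$ all values lie in $H$.

Let $\Theta$ be the simplex whose $2M$ vertices have these modified predictors, and let $c^T\theta=\pm1$ at the vertex $(l,\pm)$. This model is generated by $\mathcal F$. We show that, for large $N$,

$$
\Delta_N\le1-\zeta/C\qquad\text{and}\qquad L_N^{(\nu)}\ge1. \tag{4.3}
$$

Taking $\nu=N$ then contradicts (i).

For the first inequality, let $\theta^\pm=\theta\pm h\in\Theta$ and write $c^Th=1-\chi$. Then $\chi$ is the mass of $\theta^+$ on the negative vertices plus the mass of $\theta^-$ on the positive ones. Let $w^\pm$ be the average of the functions $w_l$ under $\theta^\pm$, and put $w=(w^++w^-)/2$. We have $\eta(x,\theta)=\eta_{w(x)}+O(\varepsilon')$ and

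$$
F(x)^Th=\tfrac12(\eta_{w^+(x)}-\eta_{w^-(x)})+e\,\varepsilon'h_{w(x)}+O(\varepsilon'\chi+N^{-2}).
$$

The functions $w^\pm$ do not depend on $e$, and $w$ rises from $0$ to $1$ in steps of at most $1/q$. Choose $(j,i)$ with $|w-1/2|\le1/q$. By the triangle inequality, for one of the two signs $e$ the sum of the first two terms has $|\cdot|_{\eta_w}$-norm at least $\varepsilon'|h_w|_{\eta_w}$. Thus

$$
\|h\|_\theta\ge\varepsilon'\{1+3\zeta-C\chi-o(1)\}.
$$

The constraint $\|h\|_\theta\le z/\sqrt N=\varepsilon'(1+\zeta)$ now forces $\chi\ge\zeta/C$.

For the second inequality, suppose that a procedure with $\nu$ stages satisfies (2.2) with $L<1$. For every $l$, the sign of $\hat\psi$ then distinguishes $(l,-)$ from $(l,+)$ with both errors at most $\alpha$. We may return to the exact functions (4.2), at a cost of $O(1/N)$ in total variation.

Couple the experiments under $\eta^{l,-}$, $1\le l\le M$, by using the same randomization and by generating the responses from the same uniform variables. Fix these variables. As long as block $l$ has not been visited, the responses in a stage depend on $l$ only through its position relative to the blocks visited in that stage. There are at most $N+1$ such positions. Hence the number of $l$ for which block $l$ is visited under $\eta^{l,-}$ is at most

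$$
\sum_{s=1}^\nu N(N+1)^{s-1}<(N+1)^\nu .
$$

After averaging, some $l$ has its block visited with probability at most $1/(N+1)$. Outside this block, $v(x)=4y^2\{1+o(1)\}/N$. Lemma 3.2 gives $2\alpha\ge2\Phi(-y)-o(1)$, which is impossible for large $N$ since $y<z$. □

The same models show that the procedure of Section 3 cannot in general be replaced by one with few stages.

COROLLARY 4.2. *If the family is not concave and $\nu=o(N/\log N)$, there is a sequence of models with $L_N/\Delta_N\to1$ and $\liminf L_N^{(\nu)}/\Delta_N>1$.*

PROOF. Use the predictors (4.2) without modification. Then (4.3) holds, while (2.6) gives $r_N\le C(\nu\log N/N)^{1/2}\to0$. □

Concave families behave differently. For them two stages suffice, under a weaker condition.

THEOREM 4.3. *If the family is concave and $r_N^0\to0$, then $L_N/\Delta_N\to1$ and $L_N^{(2)}/\Delta_N\to1$.*

PROOF. Only the upper bound for $L_N^{(2)}$ needs proof. Choose $\kappa,\varepsilon,\Delta,b,n$ as in the proof of Theorem 3.5, with $r_N^0$ in place of $r_N$. For a finite list of pairs $(x_i,u_i)$ with $u_i\ne0$, put

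$$
a=\sum_iF(x_i)u_i,\qquad s(\theta)=\sum_i\operatorname{se}(\eta(x_i,\theta),u_i).
$$

The functions $(c-a)^Th+\varepsilon s(\theta)$ are continuous and concave on $\mathcal D$, and they form a convex set as the list varies. Their pointwise infimum is at most $\Delta$. Indeed, if $\|h\|_\theta\le\varepsilon$ we use the empty list. Otherwise we use a point $x$ attaining $\|h\|_\theta$ and a large multiple of $J(\eta(x,\theta))F(x)^Th$.

By the minimax theorem of Fan (1953), one of these functions is at most $(1+\kappa)\Delta$ on all of $\mathcal D$. Concavity of $s$ then gives (3.2) with $d=c-a$ and $q=(1+\kappa)\Delta-\varepsilon s$. Hence, for some $\beta$,

$$
|c^T\theta-\beta-a^T\theta|+\varepsilon s(\theta)\le(1+\kappa)\Delta\qquad(\theta\in\Theta). \tag{4.4}
$$

If the list is empty, report $\beta$. Otherwise let $\xi$ be the design with weights proportional to $|u_i|$.

In the first stage, draw $n_1=\lfloor N/b^2\rfloor$ points $X_t$ from $\xi$ and observe $\tilde T_t$ at each. Choose $m\in\Theta$ to minimize

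$$
\int|\eta(x,m)|^2\,d\xi-\frac2{n_1}\sum_t\tilde T_t^T\eta(X_t,m).
$$

Comparison with the true $\theta$ shows that $D=\int|\eta(x,m)-\eta(x,\theta)|^2d\xi$ satisfies

$$
D\le2\max_{\theta'\in\Theta}\Big\{\frac1{n_1}\sum_tF(X_t)\tilde T_t-\int F(x)\eta(x,\theta)\,d\xi\Big\}^T(\theta'-\theta).
$$

Symmetrization and Lemma 3.3 give $\mathrm ED\le C(r_{n_1}^0+b^{-3/2})=o(1/b)$.

In the second stage, draw $n-n_1$ independent indices $i$ with probabilities $s_i/s(m)$, where $s_i=\operatorname{se}(\eta(x_i,m),u_i)$. For each draw observe $T$ at $x_i$, and let $\hat\psi$ be the average of the variables

$$
\beta+a^Tm+\frac{s(m)}{s_i}u_i^T\{T-\eta(x_i,m)\}.
$$

Their conditional mean is $\beta+a^T\theta$. The sampling probabilities are at most $C$ times the weights of $\xi$, so (3.5) gives the conditional variance $s(m)^2\{1+o_P(1)\}/b$. Furthermore, $|s(m)/s(\theta)-1|\le CD^{1/2}$. Third moments and the total number of observations are bounded as before. Thus $\sqrt N(\hat\psi-\beta-a^T\theta)/s(\theta)$ is asymptotically standard normal along every sequence of parameters. Together with (4.4), this gives $L_N^{(2)}\le(1+\kappa)^2\Delta_N$ for large $N$. □

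REMARK 4.4. The normal family with known variance and $\eta=\mu$ is concave. So is the normal family with $\eta=(\mu,\sigma^2)$, which describes linear random coefficient models with one observation per subject. Its standard error $\{\eta_2(u_1^2+2\eta_2u_2^2)\}^{1/2}$ is the geometric mean of two affine functions.

Let $\mathcal F$ be the absolutely convex hull of the indicators of half-lines. It contains staircases, but Doob's inequality gives $r_N^0\le CN^{-1/2}$ for the models it generates. The bound $\Delta_N$ is therefore attained in all of them if the variance is linear, and fails in some if the log-variance is linear.

If $\mathcal F$ is the unit ball of a Banach space, acting on the dual ball, then (ii) is equivalent to super-reflexivity [James (1972)]. This in turn means that the space has an equivalent uniformly convex norm [Enflo (1972)].

**5. Examples.** In this section the responses are normal and $\eta=(\mu,\log\sigma^2)$.

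5.1. *The number of parameters.* The condition $p/N\to0$ is far from necessary for particular design spaces. Consider a two-level factorial experiment with $\mathcal X=\{-1,1\}^d$ and

$$
\mu=\beta_0+\sum_j\beta_jx_j,\qquad\log\sigma^2=\gamma_0+\sum_j\gamma_jx_j,
$$

where both functions are bounded by a fixed $B$ in absolute value. Then $\Theta$ is a product of two $\ell_1$-balls. It has $4(d+1)^2$ vertices and contains the $\|\cdot\|_0$-ball of radius $B$. By (2.6) and Corollary 3.6, formula (1.1) holds for every $c\neq0$ as soon as $\log d=o(N)$.

In general, however, the order $p$ cannot be reduced. Let $\mathcal X=\{1,\dots,p\}$, $\sigma^2=1$ and $\mu(x)=\theta_x\in[-2,2]$, and let $c^T\theta$ be the average of the $\theta_x$. Then $\Delta_N\le z/\sqrt N$.

Assume $p/N\to\infty$ and fix $0<y<z$. Consider two priors under which the $\theta_x\in\{-2,2\}$ are independent with mean $\pm2y/\sqrt N$. Under these priors $c^T\theta=\pm2y/\sqrt N+o_P(N^{-1/2})$. Even a noiseless experiment reveals at most $N$ of the signs, so the errors of a test between the priors add up to at least $2\Phi(-y)-o(1)$. Applying this to the sign of $\hat\psi$ and letting $y\uparrow z$ gives $\liminf L_N/\Delta_N\ge2$.

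5.2. *A model in which the local bound cannot be attained.* Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, where $d=p-1$, and let

$$
\mu=\beta\in[-1,1],\qquad\log\sigma^2=\gamma^Tx,\qquad|\gamma|\le1,\qquad c^T\theta=\beta .
$$

Then $\rho(\theta)=e^{-|\gamma|/2}$ and $\rho_*=1$. The sets $\mathcal R_0$ and $\Theta$ have bounded Euclidean diameters, so $r_N\le CN^{-1/2}$. Corollary 3.6 gives $L_N\sim z/\sqrt N$ in every dimension. For $|\gamma|=1$ the locally optimal design promises the smaller half-length $e^{-1/2}z/\sqrt N$. The following result, an analogue of lower bounds for linear bandits [Rusmevichientong and Tsitsiklis (2010)], shows that no part of this gain can be guaranteed with $o(p^2)$ observations.

PROPOSITION 5.1. *If $N/p^2\to0$ and a procedure satisfies (2.2) for all parameters with $|\gamma|=1$, then $L\ge\{1-o(1)\}z/\sqrt N$.*

PROOF. Fix $0<y<z$, put $\beta=-y/\sqrt N$, and let $\gamma$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $\gamma^{(i)}$ be obtained from $\gamma$ by changing the $i$th sign, and let $H_i$ be the Hellinger distance between the laws of the data under $\gamma$ and $\gamma^{(i)}$. The chain rule for the Kullback–Leibler divergence gives $H_i^2\le Cd^{-1}\sum_t\mathrm E_\gamma x_{ti}^2$. Hence $\sum_iH_i^2\le CN/d$.

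For fixed $t$ put $\phi_i=x_{ti}\sum_{j\ne i}\gamma_jx_{tj}$. Then $|\phi_i|\le|x_{ti}|$ and $(\gamma^Tx_t)^2\le1/d+\sum_i\gamma_i\phi_i$. As a function of the data, $\phi_i$ is the same for $\gamma$ and $\gamma^{(i)}$, and

$$
|\mathrm E_\gamma\phi_i-\mathrm E_{\gamma^{(i)}}\phi_i|\le CH_i(\mathrm E_\gamma x_{ti}^2+\mathrm E_{\gamma^{(i)}}x_{ti}^2)^{1/2}.
$$

Average over $\gamma$, pair $\gamma$ with $\gamma^{(i)}$ in the $i$th term, and apply the Cauchy–Schwarz inequality. This yields

$$
\mathrm E(\gamma^Tx_t)^2\le(1+C\sqrt N)/d\longrightarrow0,
$$

uniformly in $t$. There is therefore a choice of $\gamma$ for which $N^{-1}\sum_te^{-\gamma^Tx_t}\to1$ in probability. For this $\gamma$, the alternatives $\beta=\pm y/\sqrt N$ have $\sum v(x_t)=4y^2+o_P(1)$. Lemma 3.2 gives $L\ge y/\sqrt N$ for large $N$. □
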